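# Controllability of Robotic Contact Juggling with a Translating Hand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a hand that only translates can steer a freely rolling object between arbitrary states while respecting unilateral contact and Coulomb friction. The object is a smooth convex body of positive curvature with any mass distribution. The contact is a single point with positive relative curvature and free spin, and the hand's workspace and acceleration are unlimited. On an unbounded horizontal plate with any positive friction coefficient, the 14-dimensional state is controllable if and only if the object is neither a Chaplygin ball nor a Routh ball. On an upward-facing palm of any size that is not part of a plane or sphere, no object is exceptional. Above an explicit friction threshold, any two states off one hypersurface can be joined, and for almost every such palm any two states can be joined. The threshold is sharp for uniform ellipsoids on palms with a smooth edge. The connecting trajectories can be chosen to have controllable linearizations. With six actuators, every such object and hand is controllable for any positive friction coefficient.

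## I. Introduction

A contact juggler controls the position, orientation, and speed of an object without gripping it. Woodruff and Lynch [1] gave a general model of this task for smooth three-dimensional bodies, together with a numerical planner and a feedback controller. Their planner can use all six accelerations of the hand or a subset, such as the three linear ones. It does not guarantee that a motion exists. Their controller rests on the assertion, not proved there, that the linearization is controllable along generic trajectories.

This leaves a basic question: which objects can a given hand juggle? In the plane, Lynch and Mason [2] showed that a translating point contact can control almost any object. We address the spatial rolling problem for a translating hand. Its three inputs must control 14 state variables through a force that can only push.

### A. Background

We make three assumptions throughout.

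- **(A1)** The object is bounded by a closed convex $C^\infty$ surface of positive Gaussian curvature. Its center of mass is interior and its inertia matrix is positive definite.
- **(A2)** The hand is a connected oriented $C^\infty$ surface $\Sigma$, with any edge excluded. The relative curvature of object and hand is positive definite in every contact configuration.
- **(A3)** The hand is *upward-facing*. Either it lies in a horizontal plane with upward normal, or it has a point of nonzero Gaussian curvature at which the normal points straight up.

Assumption (A2) is automatic for flat and convex hands. As in [1], only one contact is modeled. We use the hard-contact model of [1], in which no torque is transmitted and spin is allowed.

A trajectory is *feasible* if the object rolls, the contact stays in $\Sigma$, and the contact force is piecewise smooth and, with its one-sided limits, lies strictly inside the friction cone of coefficient $\mu$. The system is *controllable* if a feasible trajectory joins any state to any other. The duration is free.

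Let $s$ be the vector from the contact point to the center of mass, $\gamma$ the contact normal pointing into the object, and $M$ the angular momentum about the center of mass. Two quantities govern the problem:
$$
j=\langle M,s\rangle,\qquad \mu_*=\max_\gamma\frac{|\gamma\times s|}{\langle\gamma,s\rangle}.
$$
The function $j$ is the component of momentum on which the contact force exerts no torque. The inequality $\mu>\mu_*$ says that every friction cone on the object contains the center of mass. For a uniform ellipsoid with longest and shortest semiaxes $a_1$ and $a_3$, we have $\mu_*=(a_1^2-a_3^2)/(2a_1a_3)$, which is $5/12$ for the ratio $3:2$.

### B. Paper Outline

We divide the problem into four parts:

1. reducing the dynamics and stating a general criterion (Section IV);
2. finding the shapes for which the sign of $j$ cannot change (Section V);
3. steering all other shapes within the friction cone (Section VI); and
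4. controllability of the linearization, and the fully actuated hand (Section VII).

### C. Statement of Contributions

A *Chaplygin ball* is a round object whose center of mass is at its geometric center. A *Routh ball*, or tippe top, is a round object whose center of mass is offset and whose inertia is symmetric about the line through the two centers.

**Theorem 1 (flat hand).** *Let the hand be a whole horizontal plane that only translates, and let $\mu>0$. The system is controllable if and only if the object is neither a Chaplygin ball nor a Routh ball.*

**Theorem 2 (curved hand).** *Let the hand only translate, let $\Sigma$ not be contained in a plane or sphere, and let $\mu>\mu_*$.*

1. *For every object, any two states with $j\ne0$ can be joined by a feasible trajectory.*
2. *Fix the object, a nonumbilic point of the hand, and the hand's curvature there. If the third derivatives of the hand's surface at that point avoid a certain null set in $\mathbb R^4$, the system is controllable.*

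The palm in Theorem 2 may be arbitrarily small. Both theorems follow from Theorem 3, which also covers a whole spherical hand with any $\mu>0$. Proposition 9 shows that the friction hypothesis of Theorem 2 is needed. Theorems 4 and 5 treat the linearization and the hand with six actuators.

## II. Related Work

### A. Kinematic Rolling

The contact kinematics is due to Montana [3]. When the relative velocities are inputs and spin is forbidden, controllability was studied by Li and Canny [4] and characterized by Marigo and Bicchi [5] and by Agrachev and Sachkov [6, Ch. 24]. These results involve neither inertia nor contact forces.

### B. Dynamic Rolling

The dynamic controllability results known to us concern planar objects [2] or particular shapes. Choudhury and Lynch [7] control the orientation of a ball in an ellipsoidal dish with one input. Hristu-Varsakelis [8] treats a sphere between two plates. See [9] for a survey.

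Conservation of $j$ for Chaplygin and Routh balls on a plane is classical. For the Routh ball it is Jellett's integral, which survives any friction law [10]. Integrals for bodies on moving planes are studied in [11]. The negative half of Theorem 1 is therefore known in substance. The new part is that no other obstruction exists.

### C. Relationship to Previous Work on Nonlinear Controllability

The quadratic form used below is an instance of the symmetric product of Lewis and Murray [12]. Using recurrence to reverse a drift goes back to Lobry [13] and Bonnard [14]. Their theorems require a rank condition at every state, which can fail for smooth shapes, so we work with closed invariant sets instead. The link between strong accessibility and generically controllable linearizations is known from Sontag [15].

## III. Notation

The vectors $\gamma,s,\Omega,M,F,w$ are expressed in the object frame. The vectors $p,n,x,v,e_3$ are expressed in the space axes, which the translating hand shares.

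| Symbol | Description |
|---|---|
| $R,\ x,\ v$ | Object orientation; position and velocity of its center of mass |
| $m,\ J,\ A=J^{-1}$ | Mass, inertia matrix, and its inverse |
| $\Omega=AM$ | Angular velocity |
| $p,\ n(p),\ S=dn$ | Contact point on $\Sigma$, unit normal, shape operator |
| $\gamma=R^{\mathsf T}n,\ s(\gamma)$ | Contact normal; vector from contact to center of mass |
| $h=\langle s,\gamma\rangle>0$ | Height of the center of mass above the tangent plane |
| $B=ds$ | Radii of curvature of the object, as an operator on $\gamma^\perp$ |
| $\beta=\langle J\gamma,s\rangle$ | Value of $j$ for unit spin |
| $C(\gamma)$ | Open friction cone about $\gamma$ |
| $-g_0e_3$ | Gravitational acceleration |

The operator $B$ is symmetric positive definite, and $s=h\gamma+\nabla h$. By (A2), the operator
$$W=(B^{-1}+R^{\mathsf T}SR)^{-1}$$
is symmetric positive definite on $\gamma^\perp$.

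The contact configuration is $q=(R,p)\in Q=SO(3)\times\Sigma$. A *spin circle* is the set of configurations with given $(\gamma,p)$.

A *normal* of a closed set $E$ at $e\in E$ is a covector $d\varphi(e)$, where $\varphi$ is smooth and $\varphi|_E$ has a local maximum at $e$. We use two standard results.

**(F1) Bony–Brezis [16], [17].** A closed set is forward invariant under a smooth, possibly time-dependent, vector field $V$ if and only if $\xi(V)\le0$ for all its normals $\xi$. In particular, it has no boundary points in an open set where all its normals vanish.

**(F2) Krener [18].** Suppose the Lie algebra of a family of smooth vector fields spans the tangent space at a point of a $d$-manifold. Then one can follow $d$ fields of the family in turn, for arbitrarily short positive durations, so that the endpoint has rank $d$ as a function of the durations. The set reachable from the point, and the set from which it can be reached, have nonempty interiors.

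## IV. Rolling Kinematics and Dynamics

### A. Equations of Motion

Let $z$ be the displacement of the hand. Contact gives $x=z+p+Rs$, and rolling gives $\dot z=v-R(\Omega\times s)$. Hence $w:=R^{\mathsf T}\dot p$ satisfies $w=-\dot s=-B\dot\gamma$. Since also $\dot\gamma=\gamma\times\Omega+R^{\mathsf T}SRw$,
$$
\dot R=R[\Omega],\quad \dot p=Rw,\quad \dot\gamma=-B^{-1}w,\quad w=W(\Omega\times\gamma),\tag{1}
$$
where $[\Omega]$ is the cross-product matrix. With contact force $F$,
$$\dot M=M\times\Omega+F\times s,\tag{2}$$
$$\dot x=v,\qquad m\dot v=RF-mg_0e_3.\tag{3}$$

The state $(q,M,x,v)$ has dimension 14 and determines $z$ and $\dot z$. Up to terms independent of $F$,
$$R^{\mathsf T}\ddot z=F/m+s\times A(F\times s).\tag{4}$$
The right side is a positive definite linear function of $F$. We may therefore use $F\in C(\gamma)$ as the input in place of $\ddot z$.

Equations (1) and (2) form the *reduced system* on $X=Q\times\mathbb R^3$. We write its vector field as $Z+Y_F$, where $Z$ is *free motion* and $Y_F=(F\times s)\cdot\partial_M$. We write $b\to b'$ if a feasible reduced trajectory joins $b$ to $b'$. A *rest state* has $M=0$.

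Two operations preserve feasible reduced trajectories:

- *Scaling:* $(q(\lambda t),\lambda M(\lambda t))$ with force $\lambda^2F(\lambda t)$, for $\lambda>0$.
- *Reversal:* $(q(-t),-M(-t))$ with force $F(-t)$.

### B. The Coupling Form

By (1) and (2),
$$
\frac{dj}{dt}=\Psi_q(M):=\big\langle M,\ \Omega\times s-W(\Omega\times\gamma)\big\rangle .\tag{5}
$$
The force does not appear. The *coupling form* $\Psi^0_q$ is the restriction of the quadratic form $\Psi_q$ to $s^\perp$. The object and hand are a *degenerate pair* if $\Psi_q^0=0$ for all $q$.

Let $\mathcal D$ be the rank-two distribution on $Q$ given by (1) with $M\perp s$. A configuration is *locked* if $\Psi^0$ vanishes along every piecewise smooth curve tangent to $\mathcal D$ that starts there. By continuous dependence on the starting point, the locked configurations form a closed set. This set is $\mathcal D$-invariant. A state is *locked* if its configuration is locked and $j=0$.

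**Lemma 1.** *No trajectory enters or leaves the set of locked states. For a degenerate pair, the sign of $j$ is constant along every trajectory.*

*Proof.* Start at a locked state and add the torque $-\Psi_q(M)s/|s|^2$ to (2). The modified solution keeps $j=0$ in both time directions, so $q(t)$ is tangent to $\mathcal D$ and stays locked. The added torque therefore vanishes, and by uniqueness this is the true solution. For a degenerate pair, the locked states are all of $\{j=0\}$. ∎

**Theorem 3.** *Let the hand only translate. Assume either*

*(a) $\mu>\mu_*$, or*

*(b) $\mu>0$ and $\Sigma$ is a whole plane or a whole sphere.*

*If the pair is nondegenerate, any two unlocked states can be joined by a feasible trajectory, and in case (b) no state is locked. Consequently, under (a) or (b), the system is controllable if and only if no configuration is locked.*

## V. Degenerate Pairs

### A. Hands with a Nonumbilic Point

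**Lemma 2.** *If $p$ is nonumbilic, $\Psi^0$ vanishes at only finitely many points of each spin circle over $p$.*

*Proof.* Along a spin circle, only $W$ varies in (5). For a symmetric operator $K$ on $\gamma^\perp$, define the quadratic form
$$\Lambda(K)=\langle M,K(AM\times\gamma)\rangle,\qquad M\in s^\perp .$$
We claim that
$$\dim\ker\Lambda\le1.\tag{6}$$

Since $h>0$, the orthogonal projection $y$ of $M$ to $\gamma^\perp$ is a coordinate on $s^\perp$. Write $AM\times\gamma=Ty$. The operator $T$ has rank at least one, and $\Lambda(K)=0$ means that $KT$ is skew. If $T$ is invertible, this determines $K$ up to a scalar. If $T$ has rank one, then $KT=0$, which again determines the symmetric operator $K$ up to a scalar. This proves (6).

Thus the operators $W$ with $\Psi^0=0$ lie on an affine line. At a nonumbilic point, $R^{\mathsf T}SR$ is an injective function of the spin angle in $\mathbb R/\pi\mathbb Z$, and so is $W$. A circle does not embed in a line, so $\Psi^0$ does not vanish on the whole spin circle. It is analytic in the spin angle, so it has finitely many zeros. ∎

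A connected surface all of whose points are umbilic lies in a plane or sphere. Only such hands can belong to degenerate pairs.

### B. Flat and Spherical Hands

When $S=\kappa I$, the variables $(\gamma,M)\in S^2\times\mathbb R^3$ obey a closed system, consisting of (2) and
$$(I+\kappa B)\dot\gamma=\gamma\times\Omega.\tag{7}$$

**Lemma 3.** *Let $S=\kappa I$ and $F=\nu\gamma$ with constant $\nu\ge0$. The flow on $S^2\times\mathbb R^3$ preserves a smooth positive volume and the energy*
$$\tfrac12\langle M,AM\rangle+\nu U,\qquad U=h+\tfrac\kappa2|s|^2 .$$
*In particular, almost every point is recurrent.*

*Proof.* Put $y=\gamma+\kappa s$, so that $\dot y=\gamma\times\Omega$. Then $\dot U=\langle s,\dot y\rangle=-\langle\Omega,\gamma\times s\rangle$, which gives conservation of energy.

The area form $\det(I+\kappa B)\,d\gamma$ assigns $\langle\gamma,dy(u)\times dy(u')\rangle$ to tangent vectors $u,u'$. For fixed $\Omega$, its contraction with $\dot\gamma$ is the exact form $-d\langle\Omega,y\rangle$. Equation (2) has zero divergence in $M$. Hence $\det(I+\kappa B)\,d\gamma\,dM$ is invariant. Energy sublevel sets are compact, so Poincaré recurrence applies. ∎

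**Proposition 4.** *On a flat hand, the degenerate objects are exactly the Chaplygin and Routh balls.*

*Proof.* Suppose the pair is degenerate. By Lemma 1, $\{j=0\}$ is invariant under the free rigid body flow
$$\dot M=M\times\Omega,\qquad\dot\gamma=\gamma\times\Omega.$$
We first show that, for a dense set of $M$, the set $\{\gamma:\langle M,s(\gamma)\rangle=0\}$ is invariant under all rotations about $M$. This is immediate if $J$ is scalar.

Otherwise $M(t)$ is nonconstant and periodic for an open dense set of initial values. After one period $T$, the body has turned about $M$ through an angle $\vartheta(M)$ that is analytic in $M$ and independent of $\gamma$. Montgomery's formula [19] states that, modulo $2\pi$,
$$\vartheta=\frac{\langle M,\Omega\rangle}{|M|}\,T-(\text{signed solid angle enclosed by }M(t)).$$
On each component of the open set, $T$ is unbounded along $|M|=1$. It diverges at the separatrices, or at the equator when two moments of inertia agree. The solid angle is bounded, so $\vartheta$ is nonconstant. Thus $\vartheta/\pi$ is irrational on a dense set, and iterating the period gives the claimed invariance.

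Differentiating along these rotations gives
$$\langle M,B(M\times\gamma)\rangle=0\quad\text{whenever }M\perp s(\gamma).$$
This extends from the dense set to all $M$ by continuity, because $\gamma\mapsto s/|s|$ is a diffeomorphism of $S^2$. Projecting $M$ to $\gamma^\perp$ gives $\langle y,B(y\times\gamma)\rangle=0$ for all $y\in\gamma^\perp$. So $B$ is scalar at every point, and the object is a ball.

For a ball of radius $\rho$, we have $s=\rho\gamma+c$, where $c$ is the offset of the center of mass. Equation (5) becomes $\Psi(M)=\langle M\times AM,c\rangle$. Every $M$ is orthogonal to some $s(\gamma)$, so the pair is degenerate exactly when this form vanishes identically. That condition is $A[c]=[c]A$. It says that $c=0$ or that the inertia is symmetric about $c$. ∎

### C. Signs of the Coupling Form

A coupling form of one sign would let $j$ cross zero in only one direction. The next lemma excludes this.

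**Lemma 5.** *For a nondegenerate pair, $\Psi_q(M)$ takes both signs on $\{j=0\}$.*

*Proof.* Suppose first that the hand has a nonumbilic point $p$. Let $\gamma$ minimize $h$, so that $s=h\gamma$. By Lemma 2, some $q$ over $(\gamma,p)$ has $\Psi_q^0\neq0$. Let $\bar A$ be the compression of $A$ to $\gamma^\perp$, and let $Ly=y\times\gamma$. Then
$$\Psi^0_q(M)=\langle M,(hI-W)L\bar AM\rangle .$$
The sum of its values on an $\bar A$-orthonormal basis is $\operatorname{tr}((hI-W)L)$. This is zero, since $hI-W$ is symmetric and $L$ is skew. So $\Psi^0_q$ is indefinite.

Otherwise $S=\kappa I$. If $\Psi\ge0$ on $\{j=0\}$, then by (F1) the set $\{j\ge0\}\subset S^2\times\mathbb R^3$ is forward invariant under free motion. Near a point with $j=0$ and $\Psi>0$, an open set of states leaves $\{j<0\}$ and never returns. This contradicts Lemma 3. The case $\Psi\le0$ is the same. ∎

### D. Example: Solid of Revolution on a Sphere

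Let $J=\operatorname{diag}(J_1,J_1,J_3)$ and $h=h(u)$ with $u=\gamma_3$. The radii of curvature are $b_2=h-uh'$ and $b_1=b_2+(1-u^2)h''$. Take $\gamma=(\sqrt{1-u^2},0,u)$ and $M=M_ae_2+M_b\,e_2\times s$, where $e_2=(0,1,0)$. Substitution in (5) gives
$$
\Psi^0=-\frac{M_aM_b(1-u^2)}{J_1(1+\kappa b_1)(1+\kappa b_2)}
\Big[hh''-\kappa\Big(1-\frac{J_1}{J_3}\Big)b_2^3(1+\kappa b_1)\Big].
$$
For $\kappa\neq0$ and $J_1/J_3$ near but unequal to 1, setting the bracket to zero gives a regular equation for $h''$. It has nearly constant solutions on $[-1,1]$ with $h''\ne0$. A spherical hand therefore has degenerate objects that are not round.

## VI. Steering Within the Friction Cone

### A. Rolling with $j=0$

**Lemma 6.** *Let $P\subset Q$ be nonempty, closed, and $\mathcal D$-invariant.*

1. *$P$ projects onto $\Sigma$.*
2. *If $P$ is a union of spin circles, then $P=Q$.*

*Proof.* By (F1), normals of $P$ annihilate $\mathcal D$. We use two observations.

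First, $M\mapsto\Omega\times\gamma$ maps $s^\perp$ onto $\gamma^\perp$ when $\beta\ne0$. When $\beta=0$, the spin circle is tangent to $\mathcal D$.

Second, given $(\gamma,p)$ and $0\neq\eta\in T_p\Sigma$, some vector of $\mathcal D$ on that spin circle has $\langle\eta,\dot p\rangle>0$. Indeed, choose $M\perp s$ with $\Omega\times\gamma\ne0$, and choose $R$ so that $R^{\mathsf T}\eta$ points along $\Omega\times\gamma$. Positivity of $W$ gives the inequality.

*Part 1.* The projection of $P$ is closed because $SO(3)$ is compact. Its normals pull back to normals of $P$, so the observations force them to vanish. By (F1) and connectedness, the projection is $\Sigma$.

*Part 2.* The set $P$ is the preimage of a closed set $\bar P\subset S^2\times\Sigma$. A normal $(\xi,\eta)$ of $\bar P$ satisfies
$$-\xi(B^{-1}w)+\eta(Rw)=0$$
for every $R$ on the spin circle and every $w=W(\Omega\times\gamma)$ with $M\perp s$. A half turn about $n$ preserves $w$ and negates $Rw$, so the two terms vanish separately.

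The second observation gives $\eta=0$. By (F1), $\bar P=P_0\times\Sigma$ for a closed set $P_0\subset S^2$. The first observation gives $\xi=0$ wherever $\beta\ne0$, so $\partial P_0\subset\{\beta=0\}$.

Where $\beta=0$, we have $Js\perp\gamma$. The choice $\Omega=\gamma\times Js$ then gives $M\perp s$ and $\Omega\times\gamma=Js$, so $\xi(B^{-1}WJs)=0$. Fix $p$, let $\bar W(\gamma)$ be the average of $W$ over the spin circle, and let $\Pi$ be the projection to $\gamma^\perp$. All normals of $P_0$ annihilate the smooth field $B^{-1}\bar W\Pi Js$ on $S^2$. Its flow preserves $P_0$ in both time directions, and hence preserves $\partial P_0$. Along this flow on $\partial P_0$,
$$\frac d{dt}\langle Js,s\rangle=2\langle Js,\bar WJs\rangle>0.$$
This is impossible at a maximum on the compact set $\partial P_0$. So $\partial P_0$ is empty and $P_0=S^2$. ∎

### B. Saturated Sets

Call a closed set $E\subset X$ *saturated* if it is preserved by forward free motion, by positive scaling of $M$, and by adding any vector of $s^\perp$ to $M$.

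**Lemma 7.** *For a nondegenerate pair, every saturated set $E\ne X$ consists of locked states.*

*Proof.* The fiber of $E$ over $q$ is one of $\emptyset$, $\{j=0\}$, $\{j\ge0\}$, $\{j\le0\}$, and $\mathbb R^3$. Let $P^\pm$ be the closed set of $q$ whose fiber contains $\{\pm j\ge0\}$.

Free motion from $q\in P^+$ with $j>0$ stays over $P^+$ for a short time. So each normal of $P^+$ is nonpositive on the velocities (1) with $j>0$, and by continuity on those with $j\ge0$. By (F1), $P^+$ is $\mathcal D$-invariant. It is also forward invariant under the spin $\Omega=\beta\gamma$, which has $j=\beta^2$. This spin traverses every spin circle with $\beta\neq0$, and the other spin circles are tangent to $\mathcal D$. By Lemma 6, $P^+$ is empty or all of $Q$. The same holds for $P^-$.

If $P^+=Q$, Lemma 5 provides a state of $E$ with $j=0$ and $\Psi<0$. Free motion then shows that $P^-$ is nonempty, so $E=X$. The case $P^-=Q$ is symmetric.

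Hence both sets are empty and $E\subset\{j=0\}$. Free motion stays in $E$, so $\Psi^0=0$ on the closed set $\{q:(q,0)\in E\}$. The same argument with normals shows that this set is $\mathcal D$-invariant. It therefore consists of locked configurations. ∎

### C. Orientation, Contact Point, and Angular Velocity

**Proposition 8.** *Assume (a) or (b) of Theorem 3, and let the pair be nondegenerate. Then $b\to b'$ for all unlocked $b,b'\in X$. In case (b), no state is locked.*

*Proof.* In case (a), let $G$ be the trivial group. In case (b), let $G$ be the connected group $SE(2)$ or $SO(3)$ of rigid motions of $\Sigma$. Gravity is absent from the reduced system, so $G$ preserves feasible reduced trajectories.

In case (b), the orbits of $G$ are the level sets of $(\gamma,M)$. The locked configurations then form a union of spin circles, which is empty by Lemma 6 and nondegeneracy.

Fix a rest state $a=(q_*,0)$ with $\Psi^0_{q_*}\ne0$. Let $N$ be the interior of $\{b:b\to a\}$. It is nonempty by (F2) and Lemma 10 of Appendix A. Put
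$$E=X\setminus GN.$$
This closed proper subset is preserved by $G$ and by scaling. It is also preserved by feasible motion, because a force that steers $b$ into $gN$ steers a neighborhood of $b$ into $gN$.

Applying the force $\varepsilon\gamma$ and letting $\varepsilon\to0$ shows that free motion preserves $E$. Applying $F/t$ for time $t\to0$ shows that
$$(q,M)\in E,\ F\in C(\gamma)\ \Longrightarrow\ (q,M+F\times s)\in E.\tag{8}$$

We claim that $E$ is saturated. In case (a), $s\in C(\gamma)$, so for any $F\in\mathbb R^3$ the force $F+\lambda s$ lies in $C(\gamma)$ for large $\lambda$. The claim follows from (8). Case (b) takes four steps.

*Step 1: $E$ has empty interior.* Let $O$ be its interior and $E'=\overline O$. Both are preserved by $G$, scaling, and feasible motion. Let $\phi_t$ be the flow with $F=\gamma$.

For $t>0$, points of the open set $\phi_{-t}(O)\setminus E'$ lie in $O$ from time $t$ onward. By recurrence in $X/G$ (Lemma 3), this open set is empty. So $E'$ is also backward invariant under $\phi_t$.

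Each normal $\xi$ of $E'$ therefore satisfies $\xi(Z+Y_\gamma)=0$, while $\xi(Z+Y_F)\le0$ for all $F\in C(\gamma)$. Since $\gamma$ is interior to the cone, $\xi(Y_F)=0$ for all $F\in\mathbb R^3$, and $\xi(Z)=0$. By (F1), $E'$ is saturated. Lemma 7 shows that it is empty.

*Step 2: $E\subset\{j=0\}$.* Where $j\ne0$, the feasible fields together with the scaling field satisfy the rank condition (Lemma 10). By (F2), a point of $E$ with $j\neq0$ would contradict Step 1.

*Step 3: every $b\in E$ can be steered to rest.* Let $\gamma_1$ minimize $U$ on the closure of the set of values of $\gamma$ reachable from $b$. Apply $G$ and all scalings to the states reachable from $b$, and take the closure. The resulting set is preserved by feasible motion, satisfies $U\geq U(\gamma_1)$, and contains a rest state over $\gamma_1$.

If $\gamma_1\times s(\gamma_1)\ne0$, the force $F=\gamma$ sets that state in motion and lowers $U$, by conservation of energy. So $s(\gamma_1)$ is parallel to $\gamma_1$, and $b$ can reach a state with $s\in C(\gamma)$.

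From there, if $M\neq0$, put $\hat M=M/|M|$ and apply
$$F=\lambda s-c\,(s\times\hat M)/|s|^2 .$$
For large $\lambda/c$, this force is feasible while $\gamma$ stays near its initial value. The motion remains in $E\subset\{j=0\}$, so the torque is $-c\hat M$. Hence $|M|$ decreases at rate $c$ and $\dot{\hat M}=\hat M\times\Omega$. The force is smooth up to the stopping time, and for large $c$ the object stops before $\gamma$ leaves the neighborhood.

*Step 4: every nonempty fiber of $E$ is $s^\perp$.* Such a fiber contains a rest state $(q,0)$. Apply a constant force $F\in C(\gamma)$ for a short time $t$. The resulting state $(q_t,M_t)$ satisfies $q_t\to q$ and $M_t/t\to F\times s$ as $t\to0$.

By Step 3, $(q_t,M_t)$ can reach a rest state, which lies in $E$. Reversing that trajectory shows that $(q_t,-M_t)\in E$. Scaling and letting $t\to0$ gives $(q,-F\times s)\in E$. By (8), the fiber contains $(F'-F)\times s$ for all $F,F'\in C(\gamma)$. These vectors fill $s^\perp$, which proves the claim.

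By Lemma 7, $E$ consists of locked states. Every unlocked state can therefore reach $Ga$. By reversal, every unlocked state can be reached from $Ga$. This finishes case (a).

In case (b), let $H=\{g\in G:a\to ga\}$. It is closed under products by concatenation and under inverses by reversal. By (F2), choose $b$ in the interior of the set reachable from $a$, and choose $g$ with $b\to ga$. For $k\in G$ near the identity, $a\to kb\to kga$. So $H$ is a subgroup with nonempty interior. Since $G$ is connected, $H=G$. ∎

### D. Position and Linear Velocity

When $s\in C(\gamma)$, the hand can push through the center of mass without disturbing the reduced trajectory. We use such pushes to toss the object and then brake it, keeping contact throughout.

*Proof of Theorem 3.* Let the pair be nondegenerate. There are three configurations with $s\in C(\gamma)$ whose vectors $Rs$ form a basis in which $e_3$ has positive coefficients:

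- If the object is not a Chaplygin ball, $\{\gamma:s\parallel\gamma\}$ is a nonempty proper closed subset of $S^2$. Near its boundary there is a $\gamma$ with $s\in C(\gamma)$ and $s\nparallel\gamma$. Take three equally spaced points of its spin circle over a point where $n=e_3$.
- For a Chaplygin ball, $Rs=\rho n$, and the hand is not flat by Proposition 4. By (A3), its normals cover a neighborhood of $e_3$.

By Proposition 8, there is a feasible reduced loop $\Gamma$ at $a$ that passes over these three configurations with $j\ne0$. Choose smooth bumps $\chi_i\ge0$ of integral one, concentrated at the three passages. If they are narrow enough, then $s\in C(\gamma)$ on their supports, the vectors $D_i=\int\chi_iRs\,dt$ form a basis, and $e_3=\sum c_iD_i$ with $c_i>0$.

Given unlocked start and goal states, concatenate five reduced trajectories: from the start to $a$; the loop $\Gamma$; the loop $\Gamma$ scaled to have duration $\tau$; the loop $\Gamma$ again; and from $a$ to the goal. As $\tau\to\infty$, the total duration is $\tau+O(1)$ and $\int|F|\,dt=O(1)$.

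Add the force $\tau\sum\alpha_i\chi_is$ during the first loop and $\tau\sum\alpha_i'\chi_is$ during the last. For nonnegative coefficients this preserves feasibility and the reduced trajectory.

By (3), the terminal conditions on $v$ and $x$ are six linear equations in $(\alpha,\alpha')$. Divide them by $\tau$ and $\tau^2$, respectively. As $\tau\to\infty$, their coefficients converge to those of
$$\sum_i(\alpha_i+\alpha'_i)D_i=mg_0e_3,\qquad \sum_i\alpha_iD_i=\tfrac12mg_0e_3 .$$
This system is nonsingular, with solution $\alpha_i=\alpha_i'=\tfrac12mg_0c_i>0$. The exact system therefore has a positive solution for large $\tau$. The remaining assertions follow from Proposition 8 and Lemma 1. ∎

*Proof of Theorem 1.* Combine Theorem 3(b), Lemma 1, and Proposition 4. ∎

*Proof of Theorem 2.* The hand has a nonumbilic point, so the pair is nondegenerate by Lemma 2. States with $j\ne0$ are unlocked, and Theorem 3(a) gives Part 1. Part 2 follows from Lemma 11 of Appendix B. ∎

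### E. Example: Uniform Ball in a Dish

For a uniform ball, $\mu_*=0$ and $\Psi^0$ is a nonzero multiple of $\langle\Omega,W(\Omega\times\gamma)\rangle$. This form vanishes exactly over umbilic points of the hand. If the hand has even one nonumbilic point, Lemma 6 shows that no configuration is locked. Thus, under (A2) and (A3) and for every $\mu>0$, a translating hand controls a uniform ball if and only if it is not part of a plane or sphere.

### F. The Friction Threshold

**Proposition 9.** *Let $\Sigma$ be a region with a nonempty smooth edge on a larger surface satisfying (A2). Suppose some $\gamma$ has $|\gamma\times s|>\mu h$ and $\beta\ne0$. Then some pair of states with $j\neq0$ cannot be joined by a translating hand.*

*Proof.* Write $\Sigma=\{\varphi<0\}$ near an edge point $p_e$, with $\nabla\varphi\ne0$. Then
$$\dot\varphi=\ell_q(M):=\langle WR^{\mathsf T}\nabla\varphi,\Omega\times\gamma\rangle.$$
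At the given $\gamma$, neither $s$ nor $-s$ lies in $\overline C$. The torques $F\times s$ with $F\in\overline C$ therefore form a closed convex cone containing no line. Since $\beta\neq0$, so does their image under $M\mapsto\Omega\times\gamma$.

Around the spin circle over $(\gamma,p_e)$, the vector $WR^{\mathsf T}\nabla\varphi$ makes an acute angle with $R^{\mathsf T}\nabla\varphi$. It winds once and so takes every direction. Hence there are a configuration $q_e$ on this circle, a neighborhood $\mathcal O$ of it, and $c>0$ such that
$$\ell_q(F\times s)\ge c\,|F\times s|\qquad(q\in\mathcal O,\ F\in\overline C).$$

Put $\theta=\ell_q(M)/|M|$. For some constant $c_1>0$, feasible motions in $\mathcal O$ satisfy $\dot\ell\ge-c_1|M|^2$. They also satisfy $\dot\theta\ge-c_1|M|$ whenever $0\le\theta\le c$.

Start near $q_e$ with $\theta>2c/3$. For a small fixed $\delta$, while $\int|M|\,dt\le\delta$, the motion stays in $\mathcal O$ and $\theta\ge c/3$. It cannot stop, because $\dot\ell\ge-(3c_1/c)|M|\ell$. Meanwhile $\varphi$ increases by at least $(c/3)\int|M|\,dt$. If initially $\varphi>-c\delta/3$, the contact reaches the edge before the configuration can leave $\mathcal O$. These initial states form a nonempty open set, which contains states with $j\ne0$. ∎

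A uniform ellipsoid has $\beta>0$ everywhere, since $\beta$ is a positive multiple of $\sum J_ia_i^2\gamma_i^2$. For such an object on a palm with a smooth edge, the conclusion of Theorem 2, Part 1, fails for every $\mu<\mu_*$.

## VII. Feedback Control and Full Actuation

The regulator of [1] is designed from the time-varying linearization about a planned trajectory. Controllability of this linearization is unchanged by an invertible feedback such as (4).

**Theorem 4.** *The connecting trajectories in Theorems 1–3 can be chosen so that their 14-dimensional linearizations are controllable.*

*Proof.* By Lemma 10, the reduced system with time appended as a state satisfies the rank condition at $a$. Apply (F2) and hold the total duration fixed. This gives a piecewise constant feasible force whose endpoint has rank eight as a function of the switching times.

Moving a switching time changes the endpoint by a control field $Y_{F_i-F_{i+1}}$, transported by the linearized flow. Such vectors lie in the reachable subspace of the linearization. The reduced linearization is therefore controllable on this segment.

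The segment ends at an unlocked state by Lemma 1. We can thus include it in the first of the five trajectories in the proof of Theorem 3. Variations of $(\alpha,\alpha')$ leave the reduced state unchanged and span the remaining six directions. ∎

**Theorem 5.** *Assume (A1), (A2), and $\mu>0$, and let the hand have all six acceleration inputs. The resulting 20-dimensional system is controllable. For each initial state and duration, the feasible inputs with controllable linearization are open and dense among feasible inputs in the supremum norm.*

*Proof.* Now $q$ contains the orientation relative to the hand, and it obeys (1) with the relative angular velocity $\Omega_{\rm rel}$. Use the state $(R,M,x,v,q,\Omega_{\rm rel})$. The acceleration of the hand's material point at the contact determines $F$ as in (4). The hand's angular acceleration then determines $\dot\Omega_{\rm rel}$. Both relations are invertible, so we take $(F,\dot\Omega_{\rm rel})$ as the input.

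The control fields and the brackets involving them span at every state. Bracketing $\partial_{\Omega_{\rm rel}}$ with the drift gives the rolling fields, which generate all $q$-directions by Lemma 10. Differentiating the wrench $(F,F\times s)$ in those directions gives all pure torques, and hence all $(M,v)$-directions. Their brackets with the drift give the $(R,x)$-directions.

Let $E$ be the closure of a reachable set and $\xi$ any normal of $E$. We apply (F1) repeatedly.

1. Since $\dot\Omega_{\rm rel}$ is unrestricted, $E$ is independent of $\Omega_{\rm rel}$.
2. Thus $\xi$ is a normal for every value of $\Omega_{\rm rel}$, and it annihilates the rolling fields. By Chow's theorem, $E$ is independent of $q$.
3. Thus $\xi$ is nonpositive on the feasible wrenches at every point of the object. The wrenches $(\gamma,\gamma\times s)$ integrate to zero over the object's surface, so $\xi$ annihilates each of them. Each is interior to its friction cone, so $\xi$ annihilates all contact wrenches. These span $\mathbb R^6$, and $E$ is independent of $(M,v)$.
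4. Varying $(M,v)$ now gives $\xi=0$.

Every reachable set is therefore dense. By (F2), it meets the interior of the set of states that can reach any given goal. This proves controllability.

For density of good inputs, replace a given input on a short initial interval by a segment constructed as in Theorem 4, with values near the original initial value. The new trajectory is feasible by continuity, and its linearization is controllable. Openness follows from continuity of the controllability Gramian. ∎

For hard contact and convex objects, this proves the genericity assertion of [1] on the constrained state manifold.

## VIII. Conclusions and Future Work

A translating plate can juggle every smooth, positively curved convex object except two classical families of balls. With enough friction, a palm that is neither flat nor spherical has no exceptional objects. Three questions remain open.

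### A. Spherical Hands

For a whole sphere, Theorem 3 reduces controllability to the pointwise test $\Psi^0\not\equiv0$. We have described the degenerate solids of revolution with coaxial inertia. We have not determined whether other degenerate objects exist.

### B. Low Friction on Closed Hands

Proposition 9 uses an edge, and the low-friction argument uses the symmetry of a plane or sphere. Other closed hands with $\mu\le\mu_*$ are not covered.

### C. Actuator Limits and Soft Contact

Our trajectories may require large accelerations and a large workspace. We give no bounds on either, and we do not treat the soft-contact model of [1].

## Appendix A: Lie Brackets

**Lemma 10.**

1. *The rolling fields (1), with arbitrary $\Omega$, are bracket generating on $Q$.*
2. *Where $\Psi^0_q\ne0$, the fields $Y_F$ and the iterated brackets of $Z$ and the $Y_F$ span the tangent space of $X$.*
3. *Where $j\ne0$, the Lie algebra of the feasible fields and the scaling field $M\cdot\partial_M$ has full rank.*

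*Proof.* Multiplying fields by smooth functions does not enlarge the pointwise spans in question, so we do so freely.

Let $V_0$ be the spin field $\Omega=\gamma$. For a local tangent field $w(\gamma)$ on $S^2$, let $V_w$ be a rolling field with $\dot\gamma=-B^{-1}w$ and $\dot p=Rw$. Then $[V_0,V_w]$ has $\dot\gamma=0$ and $\dot p=R(\gamma\times w)$. Two independent choices of $w$, together with $V_0$, give five independent fields. This proves Part 1.

Use coordinates $(q,u_1,u_2,j)$ on $X$, with $u_1,u_2$ linear in $M$. Differences of feasible fields span the $Y_F$, and hence $\partial_{u_1}$ and $\partial_{u_2}$. The $q$-component of $Z$ is linear in $(u,j)$, and its $j$-component is $\Psi$. So
$$[\partial_{u_k},[\partial_{u_l},Z]]\equiv\frac{\partial^2\Psi}{\partial u_k\partial u_l}\,\partial_j\pmod{\partial_{u_1},\partial_{u_2}}.$$
This gives $\partial_j$ where $\Psi^0\neq0$. In Part 3, $\partial_j$ comes from the scaling field, which equals $j\partial_j$ modulo $\partial_{u_1},\partial_{u_2}$.

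In both cases, bracketing $\partial_{u_1},\partial_{u_2},\partial_j$ with $Z$ gives all rolling fields modulo the $M$-directions. Part 1 completes the proof. ∎

## Appendix B: Absence of Locked Configurations

Write the hand near a point $p_1$ as a graph over its tangent plane. Its third derivative at $p_1$ is a symmetric trilinear form $\sigma\in\mathbb R^4$.

**Lemma 11.** *Fix the object, and fix the normal and the nonumbilic shape operator of the hand at $p_1$. For $\sigma$ outside a null set, no hand satisfying (A2) with these data has a locked configuration.*

*Proof.* If some configuration is locked, Lemma 6 gives a locked configuration $(R,p_1)$. By Lemma 2 and Fubini's theorem, $R$ lies in a null set $\mathcal N\subset SO(3)$ that does not depend on $\sigma$. Also $\beta\neq0$ there. Otherwise the whole spin circle would be locked, contrary to Lemma 2. So $\mathcal D$ projects isomorphically onto $T_{p_1}\Sigma$.

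The derivatives of $\Psi^0$ along $\mathcal D$ vanish at $(R,p_1)$. This is an affine system of equations in $\sigma$, with coefficients smooth in $R$ on $\{\beta\ne0\}$. The form $\sigma$ enters only through the derivative of $S$, which changes $W$ by $-WR^{\mathsf T}(\delta S)RW$.

By (6), a solution of the homogeneous system has $\sigma(\eta,\cdot,\cdot)=\lambda(\eta)K_0$ for all $\eta$. Here $K_0\ne0$ is a symmetric form determined by $R$, and $\lambda$ is a covector. If $\lambda\neq0$, symmetry of $\sigma$ forces $\ker\lambda=\ker K_0$. The homogeneous solutions therefore have dimension at most one, so the system has rank at least three.

Near any such $R$, keep three independent equations. Their solutions are $\sigma_0(R)+t\sigma_1(R)$, with $\sigma_0$ and $\sigma_1$ smooth. The set $\mathcal N\times\mathbb R$ is null in a four-dimensional manifold, so its image in $\mathbb R^4$ under this map is null. Countably many such neighborhoods suffice. ∎
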